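# Attainable Probabilities in Optimal Probabilistic Answer Set Programming: Succinctness and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Probabilistic Answer Set Programming adds weak constraints to probabilistic answer set programs under the credal semantics. Weak constraints can only shrink the probability interval of a query, and they can collapse it to either endpoint. We ask which other values they can produce, and how large a program this takes. We consider ground, coherent, head-cycle-free programs with rational probabilities. We prove that whatever lower and upper probabilities a set of weak constraints gives to a list of queries, exactly the same values are given by weak constraints and auxiliary rules of polynomial size. For one query, acyclic rules and a single weak constraint suffice. Deciding whether given values can be attained is $\mathsf{NP}^{\mathsf{PP}}$-complete. The upper bounds rest on a combinatorial theorem, a special case of which concerns exponentially many integers output by a circuit: each of their subset sums is the sum of a subset recognized by a polynomial-size circuit.

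**Keywords:** Probabilistic Answer Set Programming, Weak Constraints, Credal Semantics, Subset Sum, Computational Complexity

## 1 Introduction

Probabilistic Answer Set Programming (PASP) combines answer set programs with independent probabilistic facts. Each outcome of the facts gives a world, which may have several answer sets. The credal semantics does not choose among them, so a query receives an interval of probabilities (Cozman and Mauá 2020).

Azzolini et al. (2025; 2026) introduced *optimal* PASP, in which weak constraints discard the suboptimal answer sets of each world. They prove that the new interval lies inside the old one, and that one weak constraint collapses it to either endpoint.

This leaves the converse question open. Suppose that a modeler has fixed the rules and the probabilistic facts, and wants some queries to have prescribed probabilities, for instance the same chance of a refund for every patient of a clinic. Is there a set of weak constraints that achieves this? If so, can it be written down?

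There is no evident reason why it can. A set of weak constraints makes a separate decision in each of exponentially many worlds. There are doubly exponentially many ways to do so, and almost none has a short description. Meeting a prescribed value is a subset sum problem over the worlds, and its solution may be unique.

We show that a short description nevertheless exists. For ground, coherent, head-cycle-free programs with rational probabilities, we prove the following.

- Every attainable list of lower and upper probabilities is attained exactly by a polynomial-size extension with auxiliary rules and weak constraints. For one query, acyclic rules and one weak constraint suffice (Theorem 2).
- Without auxiliary rules, exponentially many weak constraints may be needed, if they are aggregate-free and have distinct tuples (Theorem 1).
- Deciding attainability is $\mathsf{NP}^{\mathsf{PP}}$-complete, already for one query (Theorem 6).

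Section 2 recalls the background and Section 3 defines attainability. Section 4 proves the combinatorial theorem, and Section 5 translates it into optimal PASP. Section 6 studies complexity, Section 7 discusses related work, and Section 8 concludes.

## 2 Background

### 2.1 Optimal Probabilistic Answer Set Programming

A PASP is a pair $\mathcal P=(\mathcal T,\mathcal F)$. Here $\mathcal T$ is a ground head-cycle-free program without weak constraints, and $\mathcal F=\{\pi_1::f_1,\dots,\pi_n::f_n\}$ is a set of probabilistic facts that occur in no rule head. The $\pi_k$ are fractions written in binary, and they count towards the size of $\mathcal P$. Let $D$ be the product of their denominators.

A *selection* $\sigma\subseteq\{f_1,\dots,f_n\}$ has probability
$$P(\sigma)=\prod_{f_k\in\sigma}\pi_k\prod_{f_k\notin\sigma}(1-\pi_k),$$
a multiple of $1/D$. It defines the *world* $w_\sigma=\mathcal T\cup\sigma$, with answer sets $AS(w_\sigma)$. As usual, we assume that programs are *coherent*: every world has an answer set.

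An *optimal PASP* $(\mathcal T,\mathcal F,\mathcal W)$ also has a finite set $\mathcal W$ of weak constraints `:~ body. [w@l,t]`. An answer set pays weight $w$ at level $l$ once for each tuple $(w,l,t)$ attached to a body that it satisfies. Costs are compared lexicographically from the highest level down, and $AS^*(w_\sigma)$ denotes the answer sets of least cost. For an atom $q$,
$$\underline P^*(q)=\sum_{\sigma:\ \forall S\in AS^*(w_\sigma),\ q\in S}P(\sigma),\qquad \overline P^*(q)=\sum_{\sigma:\ \exists S\in AS^*(w_\sigma),\ q\in S}P(\sigma).\tag{1}$$
We drop the stars when $\mathcal W=\emptyset$. The *inference* problem, which compares either value with a threshold, is in $\mathsf{PP}^{\mathsf{NP}}$ (Azzolini et al. 2026).

### 2.2 Circuits and Counting Classes

A Boolean circuit can be written as acyclic normal rules, with a fresh atom for each gate. Adding such rules to a program extends each answer set in exactly one way (Lifschitz and Turner 1994).

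We use the inclusion $\mathsf{PP}^{\mathsf{NP}}\subseteq\mathsf P^{\mathsf{PP}}$ (Toda 1991). The problem E-MAJSAT takes a propositional formula $\Phi(y,z)$ and asks whether, for some assignment to $y$, more than half of the assignments to $z$ satisfy $\Phi$. It is $\mathsf{NP}^{\mathsf{PP}}$-complete (Littman et al. 1998).

### 2.3 Polytopes and Pseudorandom Generators

**Fact 1.** *Let $Z\subseteq\mathbb R^r$ be the convex hull of integer points with $\beta$-bit coordinates. Every point of $Z$ is a convex combination of at most $r+1$ vertices. Every vertex is the unique minimizer over $Z$ of an integer linear function whose coefficients have $\mathrm{poly}(r+\beta)$ bits.*

The first part is Carathéodory's theorem. For the second, $Z$ is defined by inequalities of polynomial bit size (Schrijver 1986, Theorem 10.2). Add up $r$ linearly independent ones that are tight at the vertex.

**Fact 2 (Nisan 1992).** *There is a constant $\alpha>0$ such that the following holds whenever $b\le\alpha\ell$. Choose $r\in\mathbb F_2^\ell$ and affine maps $h_1,\dots,h_b:\mathbb F_2^\ell\to\mathbb F_2^\ell$ uniformly and independently. For $i\in\{0,1\}^b$, obtain the block $r_i$ by applying to $r$, in order, the maps $h_k$ with $i_k=1$. Let an automaton with at most $2^{\alpha\ell}$ states read these blocks in lexicographic order. Its acceptance probability is within $2^{-\alpha\ell}$ of its acceptance probability on independent uniform blocks.*

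## 3 Attainable Probabilities

Fix a PASP $\mathcal P=(\mathcal T,\mathcal F)$ and atoms $q_1,\dots,q_m$ of $\mathcal P$, the *queries*.

**Definition 1.** The *profile* of an optimal PASP is the vector $(\underline P^*(q_j),\overline P^*(q_j))_{j\le m}$. A vector is *attainable* for $\mathcal P$ if it is the profile of $(\mathcal T,\mathcal F,\mathcal W)$ for some $\mathcal W$, of any size. For one query, a number $\gamma$ is attainable if $(\gamma,\gamma)$ is.

A *restriction* assigns a nonempty set $B_\sigma\subseteq AS(w_\sigma)$ to each selection $\sigma$. Its profile is computed by (1), with $B_\sigma$ in place of $AS^*(w_\sigma)$.

**Observation 1.** The attainable vectors are exactly the profiles of restrictions. Indeed, the optimal answer sets form a restriction. Conversely, an answer set determines its selection. For each $S\in AS(w_\sigma)\setminus B_\sigma$, we can therefore add a weak constraint of weight 1 whose body describes $S$ completely.

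For one query $q$, call a world *open* if some but not all of its answer sets contain $q$. Then $\gamma$ is attainable iff $\gamma-\underline P(q)$ is the total probability of a set of open worlds.

**Example 1.** Consider the program

```
0.2::a.   0.3::b.   q ; nq.
```

Its four worlds are open, with probabilities 0.56, 0.24, 0.14 and 0.06, so the interval of $q$ is $[0,1]$. The value 0.38 is attained by preferring $q$ when exactly one of $a,b$ holds, and $nq$ otherwise. The value 0.5 is not attainable.

A single number can determine the decision in every world, and so force many weak constraints.

**Theorem 1.** *For every $n\ge1$ there are a PASP of size $O(n^2)$, a query and an attainable number $\gamma$ with the following property. Every set of aggregate-free weak constraints with pairwise distinct tuples that attains $\gamma$ has at least $(3/2)^n$ members.*

*Proof.* Take the rule `q ; nq.` and $n$ facts of probability $T/(T+1)$, where $T=2^n+1$. Let $\gamma$ be the probability that $|\sigma|$ is even. A family containing $n_k$ selections of size $k$ has probability $\sum_k n_kT^k/(T+1)^n$. Since $n_k<T$, only the family of all even selections has probability $\gamma$. Thus $q$ must be strictly preferred for even $|\sigma|$, and $nq$ for odd $|\sigma|$.

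Merge the levels by scaling the weights. The cost difference between the two answer sets is then a linear combination of conjunctions of literals over the facts, with at most one term per weak constraint. Its sign gives the parity of $|\sigma|$.

It remains to repeat a classical argument (see Goldmann 1997). Let $s_n$ be the least number of terms in such a combination, so $s_0=1$. Write the combination as $f_nA+(1-f_n)B+C$, where $A,B,C$ do not mention $f_n$. The sign of each of $A+C$, $B+C$ and $A-B$ gives the parity of the other $n-1$ facts, or its negation. Each term occurs in two of these three expressions, so $2s_n\ge3s_{n-1}$. ∎

Auxiliary rules can compute parity, so they remove this particular obstacle. We show that they remove every obstacle.

**Definition 2.** A *refinement* of $\mathcal P$ is an optimal PASP $(\mathcal T\cup\mathcal T',\mathcal F,\mathcal W)$ in which the heads of $\mathcal T'$ contain only fresh atoms. We also require that, for every $\sigma$, deleting the fresh atoms from the answer sets of $w_\sigma\cup\mathcal T'$ gives exactly $AS(w_\sigma)$.

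A refinement adds no randomness, and its rules alone exclude no answer set. Its profile is attainable by Observation 1.

**Theorem 2 (Polynomial-size refinements).** *Every vector attainable for $\mathcal P$ is the profile of a refinement whose size is polynomial in $m$ and the size of $\mathcal P$. If $m=1$, then $\mathcal T'$ can be taken normal and acyclic, and $\mathcal W$ can be a single weak constraint of weight 1.*

The refinement reproduces the $2m$ numbers exactly, but it may select other answer sets than the weak constraints it replaces. The proof occupies the next two sections.

## 4 Succinct Choices with a Prescribed Sum

**Definition 3.** A *choice system* consists of:

- integers $b\ge1$ and $2\le M\le2^b$;
- a set of *indices* $I\subseteq\{0,1\}^b$;
- a nonempty *menu* of options $A_i\subseteq\{0,1\}^b$ for each $i\in I$;
- a circuit $v$, of size $|v|$, computing a value $v(i,a)\in\mathbb Z_M$.

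A *choice* $z$ picks an option $z_i\in A_i$ for every $i$. Its *total* is $v(z)=\sum_i v(i,z_i)\in\mathbb Z_M$.

The sets $I$ and $A_i$ are arbitrary and need not have short descriptions.

**Definition 4.** A *cascade* is a sequence of circuits $K_1,\dots,K_h$ that output binary numbers. It defines choices $z^1,\dots,z^h$, where $z^t_i$ is the lexicographically first $a\in A_i$ minimizing
$$K_t(i,z^1_i,\dots,z^{t-1}_i,a).$$
Its *result* is $z^h$, and its size is the total size of its circuits.

**Theorem 3.** *For every choice $x$ of a choice system, there is a cascade of size $\mathrm{poly}(b+|v|)$ whose result has total $v(x)$.*

The plan is to find a few simple choices and let each index follow one of them at random. Fourier analysis then gives the probability of reaching $v(x)$. Only frequencies at which the random total varies little can be obstacles. We arrange that, at each such frequency, $x$ is close to a simple choice at all but polynomially many indices. A lookup table and one linear equation then remove the obstacle, and this is needed at most $b$ times.

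Fix $x$ for the rest of the section, and put $\eta=1/(100b^2)$.

### 4.1 Stages and Greedy Choices

For a *frequency* $\theta\in\mathbb Z_M$, let $\Delta_\theta(i,a,a')$ be the number in $[-\frac12,\frac12)$ that is congruent modulo 1 to $\theta\,(v(i,a)-v(i,a'))/M$. For fixed arguments,
$$|\Delta_{\theta\pm\theta'}|\le|\Delta_\theta|+|\Delta_{\theta'}|.\tag{2}$$
For choices $z,z'$, put $\delta_\theta(z,z')=\sum_i\Delta_\theta(i,z_i,z'_i)^2$.

A *stage* consists of frequencies $\theta_1,\dots,\theta_d$, reference choices $y^1,\dots,y^d$, and a set $J\subseteq I$ of *pinned* indices. For $i\in J$, the only *admissible* option is $x_i$. For $i\notin J$, an option $a\in A_i$ is admissible if $|\Delta_{\theta_j}(i,a,y^j_i)|\le\eta$ for all $j\le d$. A choice is admissible if all its options are. Every stage must satisfy two conditions:

- **(S1)** The $2^d$ subset sums of $\theta_1,\dots,\theta_d$ are distinct. In particular, $d\le b$.
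- **(S2)** The choice $x$ is admissible.

Put $\varphi_j(z)=\sum_i\Delta_{\theta_j}(i,z_i,y^j_i)$. A distribution on admissible choices is *balanced* if $\mathbb E\,\varphi_j(z)=\varphi_j(x)$ for all $j\le d$.

Let $y$ be a choice. A choice is *greedy over $y$* if, at each $i$, it takes the first admissible option $a$ minimizing
$$c_0\,\Delta_\theta(i,a,y_i)^2+\sum_{j=1}^dc_j\,\Delta_{\theta_j}(i,a,y^j_i).\tag{3}$$
Here the frequency $\theta$ and the integers $c_j$ do not depend on $i$. The $c_j$ have at most the polynomial number of bits that Fact 1 gives for $r\le b+1$ and $\beta=3b+1$. If $c_0=0$, then $y$ plays no role, and we call the choice simply *greedy*.

**Lemma 1.** *At every stage:*

*(a) there is a balanced distribution on at most $d+1$ greedy choices;*

*(b) for every choice $y$ and frequency $\theta$, there is a balanced distribution on at most $d+2$ choices greedy over $y$ such that $\mathbb E\,\delta_\theta(z,y)=\delta_\theta(x,y)$.*

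*Proof.* For (b), map each admissible choice $z$ to
$$\psi(z)=M^2\,\big(\delta_\theta(z,y),\varphi_1(z),\dots,\varphi_d(z)\big).$$
This is an integer vector with entries of absolute value at most $2^{3b}$. By (S2) and Fact 1, $\psi(x)$ is a convex combination of at most $d+2$ vertices of the convex hull of these vectors.

Each vertex is the unique minimizer of a linear function with coefficients $c$ as in Fact 1. The quantity $c\cdot\psi(z)$ is $M^2$ times the sum over $i$ of (3) at $a=z_i$. It is therefore minimized by the corresponding greedy choice, which $\psi$ must map to that vertex.

For (a), omit the first coordinate. ∎

### 4.2 A Distribution with Large Variance

For a distribution $\lambda$ on choices, let $V_\lambda(\theta)=\mathbb E\,\delta_\theta(z,z')$, with $z,z'$ drawn independently from $\lambda$.

**Lemma 2.** *At every stage there are a greedy choice $y$ and a balanced distribution $\lambda$ on at most $(b+1)(b+2)$ choices greedy over $y$ such that, for every $\theta$,*
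$$V_\lambda(\theta)<b\quad\Longrightarrow\quad\delta_\theta(x,y)\le b^2(b+1)^4.$$

*Proof.* Let $p_0$ be given by Lemma 1(a), and let $y$ be its most probable choice. Then $p_0(y)\ge1/(b+1)$. For a distribution $p$, put
$$N_p(\theta)=\big(\mathbb E_{z\sim p}\,\delta_\theta(z,y)\big)^{1/2},$$
and put $N_x(\theta)=\delta_\theta(x,y)^{1/2}$. By (2) and Minkowski's inequality, $N_p(\theta\pm\theta')\le N_p(\theta)+N_p(\theta')$.

Let $R=(b+1)^2$. Starting from $t=0$, repeat the following step while possible. Find a frequency $\omega$ such that
$$N_x(\omega)>bR\qquad\text{and}\qquad N_{p_s}(\omega)\le R\ \text{ for all }1\le s\le t.$$
Call it $\omega_{t+1}$, take from Lemma 1(b) a balanced $p_{t+1}$ with $N_{p_{t+1}}(\omega)=N_x(\omega)$, and increase $t$.

The process stops with $t\le b$. Otherwise, since $2^{b+1}>M$, two subsets of $\omega_1,\dots,\omega_{b+1}$ have the same sum. Let $s$ be the first index on which they differ. Then $\omega_s$ is a signed sum of at most $b$ later frequencies, on each of which $N_{p_s}\le R$. So $N_{p_s}(\omega_s)\le bR$, contradicting $N_{p_s}(\omega_s)=N_x(\omega_s)>bR$.

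Let $\lambda$ be the average of $p_0,\dots,p_t$. It is balanced, its support has the stated size, and $\lambda(y)\ge(b+1)^{-2}$. For every $s\le t$,
$$V_\lambda(\theta)\ge\lambda(y)\,N_\lambda(\theta)^2\ge(b+1)^{-3}N_{p_s}(\theta)^2.$$
Thus $V_\lambda(\theta)<b$ gives $N_{p_s}(\theta)\le R$ for all $s$. Since the process has stopped, $N_x(\theta)\le bR$. ∎

### 4.3 Reaching the Total Exactly

Call $\theta$ *covered* at a stage if $\theta=\sum_j\varepsilon_j\theta_j$ for some $\varepsilon_j\in\{-1,0,1\}$.

**Lemma 3.** *Let $\lambda$ be balanced, and suppose that every $\theta$ with $V_\lambda(\theta)<b$ is covered. Independently for each $i$, draw a choice from $\lambda$ and let $X_i$ be its option at $i$. Then*
$$\Pr[v(X)=v(x)]\ge\frac1{2M}.$$

*Proof.* Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$. By Fourier inversion, the probability equals $\frac1M\sum_\theta F(\theta)$, where
$$F(\theta)=\prod_i\mathbb E\,e\big(\Delta_\theta(i,X_i,x_i)\big).$$
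Let $X'$ be an independent copy of $X$. By linearity of expectation, $V_\lambda(\theta)=\sum_i\mathbb E\,\Delta_\theta(i,X_i,X'_i)^2$.

*Case $V_\lambda(\theta)\ge b$.* Since $\cos2\pi t\le1-8t^2$ for $|t|\le\frac12$,
$$|F(\theta)|^2=\prod_i\mathbb E\cos\big(2\pi\Delta_\theta(i,X_i,X'_i)\big)\le\exp(-8V_\lambda(\theta)).$$
Hence $|F(\theta)|\le\exp(-4b)\le1/(2M)$.

*Case $V_\lambda(\theta)<b$.* Write $\theta=\sum_j\varepsilon_j\theta_j$, and define real random variables
$$\xi_i=\sum_j\varepsilon_j\Big(\Delta_{\theta_j}(i,X_i,y^j_i)-\Delta_{\theta_j}(i,x_i,y^j_i)\Big),\qquad\zeta_i=\xi_i-\mathbb E\,\xi_i.$$
Then $\xi_i\equiv\Delta_\theta(i,X_i,x_i)$ modulo 1. Balance gives $\sum_i\mathbb E\,\xi_i=0$, so $F(\theta)=\prod_i\mathbb E\,e(\zeta_i)$.

For pinned $i$, the variable $\xi_i$ is constant. For other $i$, admissibility implies that any two of its values differ by at most $2d\eta\le1/(50b)$. Thus $|\zeta_i|\le1/(50b)$. These differences are unchanged by reduction into $[-\frac12,\frac12)$, so
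$$V_\lambda(\theta)=2\sum_i\mathbb E\,\zeta_i^2.$$

The real part of $\mathbb E\,e(\zeta_i)$ is at least $\frac12$. As $\mathbb E\,\zeta_i=0$, its imaginary part has absolute value
$$\big|\mathbb E(\sin2\pi\zeta_i-2\pi\zeta_i)\big|\le\frac{(2\pi)^3}{6}\,\mathbb E|\zeta_i|^3\le\frac{\mathbb E\,\zeta_i^2}{b}.$$
Its argument therefore has absolute value at most $2\,\mathbb E\,\zeta_i^2/b$. These bounds add up to $V_\lambda(\theta)/b<1<\pi/2$. Hence $F(\theta)$ has positive real part.

Finally, $F(0)=1$, the other terms of the second case have positive real part, and the terms of the first case total at most $\frac12$ in absolute value. ∎

### 4.4 Proof of Theorem 3

*Reaching a final stage.* Start with $d=0$ and $J=\emptyset$. At each stage, take $y$ and $\lambda$ from Lemma 2. If some $\theta$ with $V_\lambda(\theta)<b$ is not covered, set $\theta_{d+1}=\theta$ and $y^{d+1}=y$. Also add to $J$ every $i$ with $|\Delta_\theta(i,x_i,y_i)|>\eta$.

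Condition (S1) is preserved because $\theta$ was not covered, and (S2) is preserved by the pinning. By Lemma 2, at most $b^2(b+1)^4/\eta^2$ indices are added to $J$. By (S1), there are at most $b$ such steps. We thus reach a stage with $|J|=O(b^{11})$ at which $\lambda$ satisfies the hypothesis of Lemma 3.

*Building the cascade.* List $y^1,\dots,y^d$, then the final $y$, then the choices in the support of the final $\lambda$. Each is greedy at some stage, and its definition involves only choices listed before it.

Given $i$, $a$ and the earlier options at $i$, a polynomial-size circuit evaluates (3) and tests admissibility. The test uses a table of the pairs $(i,x_i)$ pinned at that stage. Scale and shift (3) to a nonnegative integer, and prefix a bit that is 1 for inadmissible options. This gives a polynomial-size cascade defining all the listed choices.

*Removing the randomness.* Let $\ell$ be a sufficiently large constant multiple of $b$. Split $\{0,1\}^\ell$ into intervals, one for each choice in the support of $\lambda$. Choose their lengths so that a uniform block samples $\lambda$ within total variation distance $(b+1)(b+2)2^{-\ell}$.

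Use one independent block for each index. The accumulated error is at most $2^b(b+1)(b+2)2^{-\ell}\le1/(4M)$. By Lemma 3, the total equals $v(x)$ with probability at least $1/(4M)$.

An automaton with $(2^b+1)M$ states recognizes this event. It stores the current index and the partial total, and skips the blocks of strings outside $I$. By Fact 2, for large enough $\ell=O(b)$, it accepts the blocks $(r_i)$ generated by some fixed $r,h_1,\dots,h_b$.

The map $i\mapsto r_i$ has a polynomial-size circuit. Append a last circuit to the cascade, which outputs 0 if $a$ is the option at $i$ of the choice selected by $r_i$, and 1 otherwise. The result has total $v(x)$. ∎

**Observation 2.** Suppose that all menus equal one fixed set of at most three options. Then each minimization can be performed by trying every option. An ordinary polynomial-size circuit therefore computes the result of the cascade from $i$.

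## 5 Encoding Cascades in Optimal PASP

Successive minimizations are what priority levels express, so Theorem 3 translates directly.

*Proof of Theorem 2.* Let $(B_\sigma)$ be a restriction with the desired profile.

*The choice system.* The indices are the selections. An option for $\sigma$ is an $(m+1)$-tuple of answer sets of $w_\sigma$. For each query $q_j$, give an option two digits:

- the first is $D\cdot P(\sigma)$ if all its components contain $q_j$, and 0 otherwise;
- the second is $D\cdot P(\sigma)$ if some component contains $q_j$, and 0 otherwise.

Let $v$ be the number with these $2m$ digits in base $D+1$, and put $M=(D+1)^{2m}$. After padding, $b$ and $|v|$ are polynomial. For any choice, the digits in one position sum to at most $D$. So the total determines the profile of the restriction formed by the components of the chosen tuples.

Define $x_\sigma$ as follows. Its first component is any member of $B_\sigma$. Component $j+1$ is a member of $B_\sigma$ that disagrees with the first on $q_j$, if there is one, and repeats the first otherwise. Then $x$ has the desired profile. By Theorem 3, so does the result $z^h$ of some polynomial-size cascade $K_1,\dots,K_h$.

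*The refinement.* Put into $\mathcal T'$ a total of $h(m+1)$ copies of $\mathcal T$, each with its non-probabilistic atoms renamed apart. The copies share only atoms fixed by $\sigma$. An answer set of the extended world therefore consists of an arbitrary $S\in AS(w_\sigma)$ and arbitrary options $a^1,\dots,a^h$.

Add acyclic rules that compute the bits of the string
$$K_1(\sigma,a^1),\ a^1,\ K_2(\sigma,a^1,a^2),\ a^2,\ \dots,\ K_h(\sigma,a^1,\dots,a^h),\ a^h,\ \mathit{miss}.$$
Numbers are written with the most significant bit first, and $\mathit{miss}=1$ iff $S$ is not a component of $a^h$. Penalize each bit by a weak constraint of weight 1, with levels strictly decreasing along the string. This is a head-cycle-free refinement of polynomial size.

Its optimal answer sets minimize the string lexicographically. By induction on $t$, they satisfy $a^t=z^t_\sigma$. The last bit then leaves exactly those $S$ that are components of $z^h_\sigma$. The refinement thus has the desired profile.

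*One query.* Now let $I$ contain only the selections of open worlds, since the others contribute the same to every profile. Give each the menu $\{\mathit{yes},\mathit{no},\mathit{both}\}$. The digit pairs of these options are $D\cdot P(\sigma)$ times $(1,1)$, $(0,0)$ and $(0,1)$, respectively. Let $x_\sigma$ record whether all, none, or only some members of $B_\sigma$ contain $q$.

By Theorem 3 and Observation 2, an ordinary polynomial-size circuit on the probabilistic facts selects options with the same total as $x$. Write it as acyclic rules that define fresh atoms `yes` and `no`, and add

```
bad :- yes, not q.
bad :- no, q.
:~ bad. [1]
```

In an open world, this realizes the selected option. In any other world, all answer sets agree on $q$, so the output of the circuit is irrelevant. ∎

## 6 Computational Complexity Study

**Definition 5 (Attainability).** Given a PASP, queries $q_1,\dots,q_m$ and a rational vector, the *attainability* task asks whether the vector is attainable.

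The task places no bound on the number of weak constraints. Guessing a restriction, as Observation 1 suggests, would take exponential time.

**Theorem 4 (Hardness of attainability).** *Attainability is $\mathsf{NP}^{\mathsf{PP}}$-hard. This holds for one query, a target $(\gamma,\gamma)$, and programs made of acyclic normal rules and one disjunctive rule.*

*Proof.* Let $\Phi(y_1,\dots,y_r,z_1,\dots,z_s)$ be an instance of E-MAJSAT with $r,s\ge1$, and put $t=2^{s-1}+1$. We specify a fact by its odds $o$, meaning that its probability is $o/(1+o)$. The *weight* $P(\sigma)/P(\emptyset)$ of a selection is then the product of the odds of its members.

There are $k=2r+s+1$ *principal* facts: the $y_j$, the $z_j$, new facts $y'_1,\dots,y'_r$, and a fact $u$. Put $B=t2^k+1$, and assign the labels
$$c(y_j)=B^{j-1},\qquad c(y'_j)=tB^{j-1},\qquad c(u)=B^r,\qquad c(z_j)=0.$$
Let $C=\prod_f(1+c(f))$, and let $Q$ be the least power of two above $2^{k+1}C$. A principal fact $f$ has odds $1+c(f)/Q$. There are also *slack* facts $g_0,\dots,g_{L-1}$, where $2^L=Q^{k-1}/2$ and $g_l$ has odds $2^lQ^{-k}$. All these numbers have polynomial length.

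Acyclic rules derive an atom `open` in exactly the following selections:

- *main* selections, the sets of facts $y_j,z_j$ that satisfy $\Phi$;
- *marker* selections, which consist of $u$ and any set of facts $y'_j$;
- *slack* selections, the singletons $\{g_l\}$.

We add `q ; nq :- open.` The program is coherent, $\underline P(q)=0$, and these selections give its open worlds. Put $c^*=B^r+t\sum_{j=1}^rB^{j-1}\le C$, and define $\gamma$ by
$$\frac{\gamma}{P(\emptyset)}=t+1+\frac{c^*}{Q}+\frac1{2Q}-Q^{-k}.\tag{4}$$
Then $\gamma$ is attainable iff some set of open worlds has total weight (4).

Expanding the product, a main or marker selection has weight $1+c(\sigma)/Q+\rho(\sigma)$. Here $c(\sigma)=\sum_{f\in\sigma}c(f)\le C$, and $\rho(\sigma)$ is a multiple of $Q^{-k}$ in $[0,C/Q^2]$. Any family $\mathcal S$ of such selections has at most $2^k$ members, so
$$\sum_{\sigma\in\mathcal S}c(\sigma)<\frac Q2,\qquad\sum_{\sigma\in\mathcal S}\rho(\sigma)<\frac1{2Q}.$$
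The total weights of sets of slack selections are exactly the multiples of $Q^{-k}$ in $[0,1/(2Q))$. It follows that slack selections can complete $\mathcal S$ to weight (4) iff
$$|\mathcal S|=t+1\qquad\text{and}\qquad\sum_{\sigma\in\mathcal S}c(\sigma)=c^*.\tag{5}$$

Read the second equation in base $B$. No carries occur, because each digit sum is at most $t2^k$. The top digit says that $\mathcal S$ contains one marker, and hence $t$ main selections. The digit of $B^{j-1}$ says that none of the main selections contains $y_j$ if the marker contains $y'_j$, and that all do otherwise.

Thus (5) has a solution iff $t$ distinct models of $\Phi$ agree on $y$. This is the E-MAJSAT question. ∎

**Theorem 5 (Membership of attainability).** *Attainability is in $\mathsf{NP}^{\mathsf{PP}}$, with the number of queries part of the input.*

*Proof.* Guess a cascade within the polynomial bound of Theorem 3, and build from it the optimal PASP of Section 5. Every cascade yields a refinement, so the resulting profile is attainable. By the proof of Theorem 2, every attainable vector arises from some guess.

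The entries of the profile are multiples of $1/D$. Binary search computes them with polynomially many inference queries, each in $\mathsf{PP}^{\mathsf{NP}}\subseteq\mathsf P^{\mathsf{PP}}$. Accept iff the profile equals the target. ∎

**Theorem 6 (Complexity of attainability).** *Attainability is $\mathsf{NP}^{\mathsf{PP}}$-complete, both for one query and for lists of queries.*

*Proof.* Combine Theorems 4 and 5. ∎

The last step of the membership proof can be any polynomial-time test on the profile. The same upper bound therefore holds for asking whether weak constraints can make several queries equally probable, or place their probabilities in given ranges.

The results also have a form that does not mention logic programs.

**Corollary 1 (Succinct subset sum).** *Let a circuit output a nonnegative $\beta$-bit integer $U(i)$ on each input $i\in\{0,1\}^n$. Every subset sum of these $2^n$ integers is the sum over a subset recognized by a circuit of size polynomial in $n+\beta+|U|$. Deciding whether a given number is a subset sum is $\mathsf{NP}^{\mathsf{PP}}$-complete.*

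*Proof.* Apply Theorem 3 and Observation 2 with menus $\{0,1\}$, values $v(i,a)=a\,U(i)$ and $M=2^{n+\beta}$. For membership, guess the circuit and compute its sum, which is a $\#\mathsf P$ function. For hardness, use the reduction of Theorem 4, letting $U(\sigma)$ be $Q^k$ times the weight of $\sigma$ if its world is open, and 0 otherwise. ∎

## 7 Related Work

**Probabilistic ASP.** The complexity of reasoning in a given program was studied by Mauá and Cozman (2020) for PASP, and by Azzolini et al. (2025; 2026) for optimal PASP. The latter's interval and endpoint theorems are the starting point of this paper. Law et al. (2015) learn weak constraints from ordered examples, within a given hypothesis space and without probabilistic facts. To our knowledge, the set of all probabilities that weak constraints can produce has not been studied.

**Subset Sums and Integer Points.** For one query, attainability is an exponentially long instance of subset sum in unary. Unary subset sum is in logarithmic space (Kane 2010) and in uniform $\mathsf{TC}^0$ (Elberfeld et al. 2012). Scaled up, these results place the problem of Corollary 1 in $\mathsf{PSPACE}$ and in the counting hierarchy. They are the best earlier bounds that we know, and they do not provide polynomial-size witnesses.

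The closest small-witness theorems are those of Eisenbrand and Shmonin (2006) and Goemans and Rothvoss (2020). They allow an item to be used any number of times and obtain solutions of small support. Here each world is used once, and the example of Theorem 1 shows that the support may have to be exponential.

The Shapley–Folkman lemma (Starr 1969) approximates points of the convex hull of the possible sums, but it does not tell which points are sums. Lemma 1 is a standard convexity step of this kind. Exact results on dense subset sum (Galil and Margalit 1991) require density assumptions, which Theorem 3 does not make.

**Proof Techniques.** Fourier analysis of independent random choices was used to count integer points by Barvinok and Hartigan (2010), and to prove the existence of exact combinatorial structures by Kuperberg et al. (2017). Lemma 3 follows that method. Covering the significant frequencies by a set with distinct subset sums is familiar from Chang (2002), and the derandomization is due to Nisan (1992). The step that we believe to be new is Lemma 2 together with the pinning process. It makes the Fourier argument apply to every attainable total, with no assumption on the menus.

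## 8 Conclusion

We studied which probabilities weak constraints can give to the queries of a ground, coherent, head-cycle-free PASP. Every attainable profile has a refinement of polynomial size, and deciding attainability is $\mathsf{NP}^{\mathsf{PP}}$-complete. The size bound is an existence result with a polynomial of high degree, and it does not give a practical synthesis method.

Two questions remain open. For lists of queries, our refinement contains copies of the original program, and we do not know whether acyclic rules suffice, as they do for one query. We also do not know the complexity of attainability for lists of queries when every probabilistic fact has probability $1/2$.
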